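# Limits of convergence in Relational Concept Analysis based on pruned concept lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Concept Analysis (RCA) classifies the objects of a multi-relational dataset by applying Formal Concept Analysis repeatedly. Concept lattices are large, so they are often pruned at each step, for instance to AOC-posets. Dolques et al. recently showed that the process may then diverge. They proposed two remedies: adding object identifiers, and keeping attributes that refer to absent concepts.

In this paper, we determine how far these results can be improved. We consider a general rule for selecting concepts, and prove that RCA converges on every dataset if and only if adding an attribute never makes the rule drop a concept. For every other rule, some dataset with at most two contexts and two relations has no self-contained result, whatever the algorithm. In particular, the concept lattice is the only convergent structure that contains the object-concepts.

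We then bound each way of restoring convergence. A convergent rule that ever selects a medium-sized concept has exponentially large outputs. We determine exactly which contexts can do without identifiers. Finally, the best possible result must refer to $n^2/2-O(n)$ absent concepts of an $n$-object context in the worst case, and the variant of Dolques et al. never refers to more than $n^2/2$.

**Keywords:** Formal Concept Analysis, Relational Concept Analysis, AOC-posets, concept selection, convergence, lower bounds

## 1. Introduction

Formal Concept Analysis (FCA) organizes objects described by attributes into a lattice of concepts (Ganter and Wille, 1999). Relational Concept Analysis (RCA) extends it to several categories of linked objects (Rouane-Hacène et al., 2013). Concepts of one category become attributes of another, and the construction is repeated until nothing changes. The result is self-contained: the relational attributes are exactly those built on the concepts of the result.

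Because the lattices grow quickly, applications often keep only some concepts. Iceberg lattices keep the frequent ones (Stumme et al., 2002), and stability is a common measure for choosing others (Kuznetsov, 2007). AOC-posets keep the concepts that introduce an object or an attribute (Godin and Mili, 1993). Using them at each step gives the process RCA-AOC (Dolques et al., 2013).

Dolques et al. (2026) showed that RCA-AOC may diverge. They restore convergence either by giving identifiers to objects, or by a variant, RCA-AOC-conv, whose result may contain *dangling attributes*, that is, references to concepts it no longer contains. The first remedy changes the data and the second gives up self-containment. One may hope to avoid both costs by adding a few well-chosen concepts to the AOC-poset, by pruning in another way, or by iterating more carefully.

In this paper, we show how little room there is for such improvements.

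1. A selection rule makes RCA converge on all datasets exactly when it is monotone. For any other rule, a self-contained result may not even exist (Theorem 4). This excludes every structure that contains the object-concepts, except the whole lattice. For structures containing the AOC-poset, existential scaling alone already causes divergence (Theorem 7).
2. Suppose that a convergent rule ever selects an extent that contains at least $d$ objects and omits at least $d$. Then it produces at least $2^d$ concepts on a dataset only polynomially larger than that context (Theorem 8).
3. We determine the largest class of contexts that can replace contexts of identified objects in the convergence guarantee of Dolques et al. (Theorem 9).
4. RCA-AOC-conv refers to at most $\binom n2$ absent concepts of a context with $n$ objects. On some datasets, every method must refer to at least $\binom{n-2}{2}$ (Theorem 10).

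Section 2 recalls the basic notions and Sect. 3 defines RCA for a general selection rule. Section 4 characterizes the convergent rules. Section 5 gives the three remaining results, with the two longer proofs in the appendices. Section 6 discusses related work and Sect. 7 concludes.

## 2. Background on Relational Concept Analysis

### 2.1. FCA basics

A formal context $(G,M,I)$ has a finite non-empty set $G$ of objects, a finite set $M$ of attributes, and an incidence relation $I\subseteq G\times M$. The *column* of an attribute is the set of objects that own it. We identify concepts with their extents. These depend only on the set of columns, so we write a context as $(G,\mathcal M)$ with $\mathcal M\subseteq 2^G$.

**Definition 1 (Extents).** An *extent* of $(G,\mathcal M)$ is an intersection of columns, the empty intersection being $G$. The *object extent* $\gamma_{\mathcal M}(o)$ of $o\in G$ is the intersection of the columns containing $o$.

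The concept lattice consists of all extents. The AOC-poset consists of the columns (attribute-concepts) and the object extents (object-concepts). We will use the following immediate fact several times.

**(F)** If $X$ is an extent and $g\notin X$, then some column contains $X$ and omits $g$. In particular, an extent with $|G|-1$ objects is a column.

### 2.2. Relational scaling

**Definition 2 (Relational Context Family).** A *Relational Context Family* (RCF) consists of finitely many contexts $\mathcal K_i=(G_i,\mathcal M_i)$ and finitely many relations. Each relation $r\subseteq G_{\mathrm{src}(r)}\times G_{\mathrm{tgt}(r)}$ goes from a source context to a target context and carries a scaling operator, $\exists$ or $\exists\forall$.

Let $r(o)$ be the image set of $o$. The relational attribute built on a subset $Y$ of the target has the column

$$
r[Y]=\begin{cases}
\{o : r(o)\cap Y\neq\emptyset\} & \text{for existential scaling } (\exists),\\
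\{o : \emptyset\ne r(o)\subseteq Y\} & \text{for strict universal scaling } (\exists\forall).
\end{cases}
$$

These are the two operators used in the examples of Dolques et al. (2026). The *dependency graph* has an edge from the source of each relation to its target. When we give several contexts the same object set, we mean disjoint copies of that set.

## 3. Relational Concept Analysis based on a selection rule

Both operators satisfy $r[\emptyset]=\emptyset$, and an empty column changes no non-empty extent. We therefore disregard the concept with empty extent. This makes the divergence results stronger.

**Definition 3 (Selection rule).** A *selection rule* $\sigma$ assigns to each context $(G,\mathcal M)$ a set $\sigma(\mathcal M)$ of non-empty extents, subject to two conditions.

- **(S1)** The rule commutes with renaming the objects.
- **(S2)** We have $\sigma(\mathcal M\cup\{\emptyset\})=\sigma(\mathcal M)$, and the sets $\sigma(\mathcal M\cup\{G\})$ and $\sigma(\mathcal M)$ differ at most by $G$.

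The rule is *monotone* if $\mathcal M\subseteq\mathcal M'\subseteq 2^G$ implies $\sigma(\mathcal M)\subseteq\sigma(\mathcal M')$.

Condition (S2) says that a constant column affects at most the concept it introduces. We assume nothing about the number of selected concepts or the cost of finding them.

We write LAT for the rule selecting all non-empty extents, and AOC for the rule selecting the non-empty columns and the object extents. Other examples are the attribute-concepts alone, the object-concepts alone, and the Iceberg rules, which select the extents above a given size.

For a family $\mathbf C=(\mathcal C_i)$ with $\mathcal C_i\subseteq 2^{G_i}$, the relational extension of $\mathcal K_i$ has the columns

$$
E_i(\mathbf C)=\mathcal M_i\cup\{\,r[Y] : \mathrm{src}(r)=i,\ Y\in\mathcal C_{\mathrm{tgt}(r)}\}.
$$

**Definition 4 (RCA-$\sigma$).** The process RCA-$\sigma$ is given by

$$
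\mathcal M_i^0=\mathcal M_i,\qquad \mathcal C_i^p=\sigma(\mathcal M_i^p),\qquad \mathcal M_i^{p+1}=E_i(\mathbf C^p).
$$

It *converges* if the sequence $(\mathbf C^p)$ is eventually constant. The rule $\sigma$ is *convergent* if RCA-$\sigma$ converges on every RCF.

The rules LAT and AOC give classical RCA and RCA-AOC. To obtain statements that hold for every algorithm, we also define the desired output directly.

**Definition 5 (Solution).** A *$\sigma$-solution* of an RCF is a family $\mathbf C$ such that $\mathcal C_i=\sigma(E_i(\mathbf C))$ for all $i$.

In a solution, the data are unchanged, every selected concept has been scaled, and no attribute dangles. The limit of RCA-$\sigma$ is a solution whenever it exists. The same holds if the contexts are updated one at a time, or if an attribute is removed only after its concept has been absent for a fixed number of steps.

## 4. Convergence issues for selection rules

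We first introduce two relations and illustrate them on AOC-posets. We then use them to treat every selection rule.

### 4.1. A small divergent example

The first relation recognizes a given extent $X$. For $\emptyset\neq X\subseteq P\subseteq G$, define $u_{X,P}$, scaled by $\exists$, by

$$
u_{X,P}(o)=\begin{cases}
(G\setminus X)\cup\{o\} & \text{if } o\in X,\\
G & \text{if } o\in P\setminus X,\\
G\setminus X & \text{if } o\notin P.
\end{cases}
$$

The second one writes a given column $N\subseteq G$. For $\emptyset\ne Z\subsetneq G$, define $w_{Z,N}$, scaled by $\exists\forall$, by $w_{Z,N}(o)=Z$ if $o\in N$, and $w_{Z,N}(o)=G$ otherwise.

**Lemma 1.** *For every non-empty $Y\subseteq G$,*

$$
u_{X,P}[Y]=\begin{cases} Y\cup(P\setminus X) & \text{if } Y\subseteq X,\\ G&\text{otherwise,}\end{cases}
\qquad
w_{Z,N}[Y]=\begin{cases} G&\text{if } Y=G,\\ N&\text{if } Z\subseteq Y\ne G,\\ \emptyset&\text{if } Z\not\subseteq Y.\end{cases}
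$$

*Proof.* Every image set of $u_{X,P}$ contains $G\setminus X$, which settles the case $Y\not\subseteq X$. If $Y\subseteq X$, then $Y$ meets $u_{X,P}(o)$ exactly when $o\in Y$ or $o\in P\setminus X$. For the second formula, an object of $N$ belongs to $w_{Z,N}[Y]$ exactly when $Z\subseteq Y$, and any other object exactly when $Y=G$. ∎

Take $G=\{1,2,3,4\}$, and write $12$ for $\{1,2\}$ and so on. Let $\mathcal K_1$ have the columns $2,123,124,G$, and let $\mathcal K_2$ have the single column $G$. Link $\mathcal K_2$ to $\mathcal K_1$ by $u_{12,12}$, and $\mathcal K_1$ to $\mathcal K_2$ by $w_{12,1}$. RCA-AOC runs as follows.

| Step | Extents of $\mathcal K_1$ | Extents of $\mathcal K_2$ |
|---|---|---|
| 0 | 2, **12**, 123, 124, $G$ | $G$ |
| 1 | 2, **12**, 123, 124, $G$ | 2, **12**, $G$ |
| 2 | 1, 2, 123, 124, $G$ | 2, **12**, $G$ |
| 3 | 1, 2, 123, 124, $G$ | 1, 2, $G$ |
| 4 | 2, **12**, 123, 124, $G$ | 1, 2, $G$ |

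Step 5 equals step 1. The object extent $12$ is passed to $\mathcal K_2$ and comes back as the column $1$, which removes it from the AOC-poset of $\mathcal K_1$.

### 4.2. Characterization of the convergent rules

A general rule raises two difficulties. It may refuse to select the extent passed to $\mathcal K_2$. It may also select larger extents there, which $w$ cannot distinguish from that one. We overcome both by choosing the second context, and the extent that carries the signal, according to the rule.

**Definition 6 (Selectable and fragile sets).** Fix $\sigma$ and $G$.

- A subset of $G$ is *selectable* if it belongs to $\sigma(\mathcal L)$ for some $\mathcal L\subseteq2^G$.
- It is *maximal* if it is maximal under inclusion among the selectable sets other than $G$.
- A set $X$ is *fragile* if $X\in\sigma(\mathcal M)\setminus\sigma(\mathcal M\cup\{N\})$ for some $\mathcal M\subseteq 2^G$ and $N\subseteq G$. The pair $(\mathcal M,N)$ is then a *witness*.

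Adding columns one at a time shows that $\sigma$ is monotone exactly when no set is fragile, for any $G$. By (S2), a fragile set $X\ne G$ has a witness with $\emptyset,G\in\mathcal M$. We always choose such a witness.

The first lemma deals with the largest selectable sets.

**Lemma 2.** *Let $Z$ be fragile, and either maximal or equal to $G$. Then some RCF with one context and one relation has no $\sigma$-solution.*

*Proof.* Let $(\mathcal M,N)$ be a witness, and take the context $(G,\mathcal M)$ with one relation to itself.

If $Z=G$, take the relation $N\times G$, scaled by $\exists\forall$. It sends $Z$ to $N$ and every other set to $\emptyset$. If $Z$ is maximal, take $w_{Z,N}$. By Lemma 1 and maximality, it sends $Z$ to $N$ and every other selectable set to $\emptyset$ or $G$, which are already in $\mathcal M$.

Suppose that $\mathcal C$ is a solution. Its members are selectable. Up to an empty column, the relational extension is therefore $\mathcal M\cup\{N\}$ if $Z\in\mathcal C$, and $\mathcal M$ otherwise. Applying $\sigma$ gives $Z\in\mathcal C\iff Z\notin\mathcal C$, a contradiction. ∎

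The second lemma shows that a maximal set which is not fragile can carry a signal. For $\emptyset\ne X\subsetneq G$, put

$$
\mathcal D_X=\{Y\subseteq G: X\not\subseteq Y\}\cup\{G\}.
$$

This family is closed under intersection.

**Lemma 3.** *Let $\emptyset\neq X\subseteq Z$, where $Z$ is maximal and not fragile. There are a family $\mathcal L\supseteq\mathcal D_X$ and a set $P\supseteq X$ such that $Z\notin\sigma(\mathcal L)$ and $Z\in\sigma(\mathcal L\cup\{P\})$.*

*Proof.* Since $Z\notin\mathcal D_X$, the set $Z$ is not an extent of $\mathcal D_X$, so $Z\notin\sigma(\mathcal D_X)$. Since $Z$ is selectable and not fragile, $Z\in\sigma(2^G)$.

Go from $\mathcal D_X$ to $2^G$ by adding one column at a time. Let $P$ be the first column whose addition makes $Z$ selected, and let $\mathcal L$ be the family just before. As $P\notin\mathcal D_X$, we have $X\subseteq P$. ∎

**Theorem 4.** *For every selection rule $\sigma$, the following are equivalent.*

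- *(a) $\sigma$ is monotone.*
- *(b) $\sigma$ is convergent.*
- *(c) Every RCF has a $\sigma$-solution.*
- *(d) Every RCF with at most two contexts and two relations has a $\sigma$-solution.*

*Proof.* Assume (a). We have $\mathcal M_i^0\subseteq\mathcal M_i^1$ for all $i$. If $\mathcal M_i^{p}\subseteq\mathcal M_i^{p+1}$ for all $i$, then $\mathcal C_i^p\subseteq\mathcal C_i^{p+1}$ for all $i$, and hence $\mathcal M_i^{p+1}\subseteq\mathcal M_i^{p+2}$. These sequences increase within finite sets, which gives (b). The implications (b) ⇒ (c) ⇒ (d) are immediate.

Now assume that (a) fails, and let $X\subseteq G$ be fragile, with witness $(\mathcal M,N)$. If $X=G$, Lemma 2 refutes (d). Otherwise $X$ is a selectable proper subset of $G$, so it lies in a maximal set $Z$. If $Z$ is fragile, Lemma 2 applies again.

In the remaining case, take $\mathcal L$ and $P$ from Lemma 3. Consider the contexts

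$$
\mathcal K_1=(G,\mathcal M),\qquad \mathcal K_2=(G,\mathcal L),
$$

with the relation $u_{X,P}$ from $\mathcal K_2$ to $\mathcal K_1$ and the relation $w_{Z,N}$ from $\mathcal K_1$ to $\mathcal K_2$. By (S1), the rule acts in the same way on both copies of $G$. Suppose that $\mathbf C=(\mathcal C_1,\mathcal C_2)$ is a solution.

By Lemma 1, $u_{X,P}[X]=P$, and $u_{X,P}[Y]\in\mathcal D_X\subseteq\mathcal L$ for every non-empty $Y\ne X$. So $E_2(\mathbf C)$ is $\mathcal L\cup\{P\}$ if $X\in\mathcal C_1$, and $\mathcal L$ otherwise. Hence

$$
Z\in\mathcal C_2\iff X\in\mathcal C_1 .
$$

Likewise, $w_{Z,N}[Z]=N$, and by maximality $w_{Z,N}[Y]\in\{\emptyset,G\}\subseteq\mathcal M$ for every selectable $Y\neq Z$. So $E_1(\mathbf C)$ is $\mathcal M\cup\{N\}$ if $Z\in\mathcal C_2$, and $\mathcal M$ otherwise. Hence

$$
X\in\mathcal C_1\iff Z\notin\mathcal C_2 .
$$

The two equivalences contradict each other, so (d) fails. ∎

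Iceberg rules and the attribute-concept rule are monotone, hence convergent. The situation changes as soon as each object must keep its own concept, as in class model refactoring.

**Corollary 5.** *Let $\sigma$ always select all object extents. Then either $\sigma=\mathrm{LAT}$, or some RCF with at most two contexts and two relations has no $\sigma$-solution.*

*Proof.* By Theorem 4, we may assume that $\sigma$ is monotone. Let $X$ be a non-empty extent of $\mathcal M$, and put $\mathcal M_X=\{Y\in\mathcal M:X\subseteq Y\}$. Every $o\in X$ has $\gamma_{\mathcal M_X}(o)=X$. Hence $X\in\sigma(\mathcal M_X)\subseteq\sigma(\mathcal M)$. ∎

Thus a rule that keeps the object-concepts loses convergence if it omits even one non-empty extent of one context.

Theorem 4 also applies to interestingness measures. Define the *stability* of a non-empty extent $X$ as $2^{-|X|}$ times the number of non-empty sets whose smallest containing extent is $X$.

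**Corollary 6.** *Let $0<\theta<1$, and let $\sigma$ select the non-empty extents of stability at least $\theta$. Then some RCF with at most two contexts and two relations has no $\sigma$-solution.*

*Proof.* Constant columns do not affect stability, so $\sigma$ is a selection rule. Choose $k$ with $2^{-k}<\theta\le1-2^{-k}$, and a set $X\subsetneq G$ of size $k$. Its stability is $1-2^{-k}$ for the columns $\{\emptyset,X,G\}$, and $2^{-k}$ for the columns $2^G$. So $\sigma$ is not monotone. ∎

The usual definition of stability (Kuznetsov, 2007) also counts the empty set, which matters only for the bottom concept. All contexts in the counterexample built from $X$ have an empty column, so the corollary holds for that definition too.

### 4.3. Existential scaling

Many applications use only the operator $\exists$. For rules that keep the attribute-concepts, this restriction does not help the iteration.

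**Theorem 7.** *Let $\sigma$ always select all non-empty columns. Then RCA-$\sigma$ converges on every RCF that uses only $\exists$ if and only if $\sigma$ is monotone. In particular, among the rules containing AOC, only LAT has this property.*

*Proof.* Monotone rules converge by Theorem 4. Conversely, let $X$ be fragile, with witness $(\mathcal M,N)$. We reuse the dependency graph of the existential example of Dolques et al. (2026, Sect. 4.2.1). Let $H=X\cup\{*\}$, where $*$ is a new object, and take

$$
\mathcal K_0=(\{z\},\{\{z\}\}),\qquad \mathcal K_1=(G,\mathcal M),
$$

together with two contexts $\mathcal K_2,\mathcal K_3$ on $H$ without columns. There are four relations:

- $N\times\{z\}$ from $\mathcal K_1$ to $\mathcal K_0$;
- $r$ from $\mathcal K_2$ to $\mathcal K_1$, with $r(x)=\{x\}$ for $x\in X$ and $r(*)=G\setminus X$;
- the identity from $\mathcal K_2$ to $\mathcal K_3$, and the identity from $\mathcal K_3$ to $\mathcal K_2$.

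For $i=1,2,3$, let $x_i^p$ be the statement $X\in\mathcal C_i^p$. We have $\mathcal M_1^p=\mathcal M\cup\{N\}$ for $p\ge1$, so $x_1^p$ holds only for $p=0$.

Since $|X|=|H|-1$, fact (F) and the hypothesis on $\sigma$ show that $X$ is selected in $\mathcal K_2$ or $\mathcal K_3$ exactly when it is a column there. Moreover, $r[Y]=X$ exactly when $Y=X$. Thus $x_2^0$ and $x_3^0$ are false, and

$$
x_2^{p+1}\iff x_1^p\vee x_3^p,\qquad x_3^{p+1}\iff x_2^p .
$$

So $x_2^p$ holds exactly for odd $p$, and the process diverges. The last assertion follows from the proof of Corollary 5. ∎

## 5. Limits of the approaches to ensuring convergence

By Corollary 5, an AOC-solution need not exist. We examine three ways around this: changing the rule, restricting the data, and accepting dangling attributes.

### 5.1. Changing the selection rule

A convergent rule can be small on each context, as the attribute-concept rule is. The next theorem shows that the iteration still makes it explode, unless it selects only very small or very large extents.

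**Theorem 8.** *Let $\sigma$ be convergent, and let $X\ne G$ be selected in a context $(G,\mathcal M)$ with $n$ objects. Put*

$$
d=\min(|X|,\,n-|X|),\qquad q=\max\bigl(2,\lfloor (n-1)/d\rfloor\bigr).
$$

*There is an RCF with the single context $(G,\mathcal M)$ and $d\,|\mathcal M|$ relations on which every $\sigma$-solution has at least $q^d$ concepts.*

The proof is given in Appendix A. It follows that a convergent rule whose outputs have size polynomial in the RCF can only select extents with $d=O(\log(n+|\mathcal M|))$.

The bound is tight up to a factor $2^{O(d)}$. Indeed, consider the rule selecting the non-empty extents that contain at most $d$ objects or omit at most $d$ objects. It is monotone, and it selects at most $2(en/d)^d\le 2(5q)^d$ concepts.

### 5.2. Adding identifiers

A *context of identified objects* is one in which every object extent is a singleton. Dolques et al. (2026, Sect. 5.3) prove that RCA-AOC converges if all contexts on or reachable from a circuit, sinks excepted, are of this kind. We determine how far this condition on individual contexts can be relaxed.

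**Definition 7 (Safe context).** A context $(G,\mathcal M)$ is *safe* if $\mathcal M$ contains every set $X$ such that $|X|\notin\{1,|G|-1\}$ and $o\in X\subseteq\gamma_{\mathcal M}(o)$ for some object $o$.

**Theorem 9.**

- *(a) If all non-sink contexts on or reachable from a circuit are safe, then RCA-AOC converges.*
- *(b) Every context that is not safe belongs to an RCF without an AOC-solution. This RCF has at most one other context, which is a context of identified objects.*

*Proof.* (a) Let $(G,\mathcal M)$ be safe and let $\mathcal M'\supseteq\mathcal M$. An object extent $X=\gamma_{\mathcal M'}(o)$ satisfies $o\in X\subseteq\gamma_{\mathcal M}(o)$. By safety and (F), it is a singleton or a column of $\mathcal M'$. Conversely, every singleton extent is an object extent. So $\mathrm{AOC}(\mathcal M')$ consists of the non-empty columns and the singleton extents, and it grows with $\mathcal M'$.

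The contexts on or reachable from a circuit form a set closed under successors, and its sinks are never extended. The induction in the proof of Theorem 4 shows that all these contexts stabilize. The other contexts lie on no circuit, so they stabilize in reverse topological order. The argument is unchanged if the concept with empty extent is kept.

(b) Let $\mathcal K_1=(G,\mathcal M)$, and let $X\notin\mathcal M$ and $o$ violate Definition 7. In particular $|X|\ge2$.

Suppose first that $X=G$. Link $\mathcal K_1$ to itself by the relations $\{g\}\times G$ for $g\in G$, scaled by $\exists\forall$. If a solution omits $G$, only the empty column is added, so $G$ is still the object extent of $o$ and must be selected. If a solution contains $G$, all singletons become columns, so $G$ is neither an object extent nor a column. Both cases are contradictory.

Now let $X\neq G$. Let $\mathcal K_2$ be the context on $G$ whose columns are the singletons, and link it to $\mathcal K_1$ by $u_{X,X}$. Link $\mathcal K_1$ to $\mathcal K_2$ by the following relations:

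- $w_{X,\{g\}}$ for each $g\in G$;
- $(G\setminus\{g\})\times G$ for each $g\notin X$, scaled by $\exists$.

Suppose that $(\mathcal C_1,\mathcal C_2)$ is a solution. Since $\mathcal C_2$ is non-empty, the relations of the second kind add exactly the columns $G\setminus\{g\}$ with $g\notin X$.

If $X\notin\mathcal C_1$, all columns of the extension of $\mathcal K_2$ lie in $\mathcal D_X$, so $\mathcal C_2\subseteq\mathcal D_X$. The relations of the first kind then add only $\emptyset$ or $G$. The object extent of $o$ is thus $\gamma_{\mathcal M}(o)\cap X=X$, and $X\in\mathcal C_1$.

If $X\in\mathcal C_1$, then $X$ is a column of the extension of $\mathcal K_2$, so $X\in\mathcal C_2$. All singletons are then columns of the extension of $\mathcal K_1$, so $X$ is not an object extent there. Every added column has $0$, $1$, $|G|-1$ or $|G|$ objects, so $X$ is not a column either. Hence $X\notin\mathcal C_1$. Both cases are again contradictory. ∎

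Contexts of identified objects are safe. In the other direction, a safe context having an object extent of size $k$ has at least $2^{k-1}-k$ columns. Indeed, $2^{k-1}$ subsets of that extent contain the object, and Definition 7 exempts at most $k$ of them. The condition of Dolques et al. can therefore be relaxed only at a cost exponential in the size of the object extents.

### 5.3. Keeping dangling attributes

RCA-AOC-conv accumulates the relational attributes:

$$
\mathcal M_i^{p+1}=\mathcal M_i^p\cup\{r[Y]:\mathrm{src}(r)=i,\ Y\in\mathrm{AOC}(\mathcal M^p_{\mathrm{tgt}(r)})\}.
$$

We compare it with every output that meets two requirements. All concepts of the final AOC-posets must have been scaled. Each relational attribute must refer to a formal concept of the final target context, whether or not it is an introducer.

**Definition 8 (Relaxed solution).** A *relaxed solution* assigns to each relation $r$ a family $\mathcal R_r$ of subsets of its target such that the contexts

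$$
\mathcal M_i^*=\mathcal M_i\cup\{r[Y]:\mathrm{src}(r)=i,\ Y\in\mathcal R_r\}
$$

satisfy, for every $r$,

$$
\mathrm{AOC}(\mathcal M^*_{\mathrm{tgt}(r)})\subseteq\mathcal R_r\subseteq\mathrm{LAT}(\mathcal M^*_{\mathrm{tgt}(r)}).
$$

An *absent concept* of $\mathcal K_i$ is a member of $\mathcal R_r\setminus\mathrm{AOC}(\mathcal M_i^*)$ for some $r$ with target $\mathcal K_i$.

**Theorem 10.**

- *(a) RCA-AOC-conv yields a relaxed solution in which a context with $n$ objects has at most $\binom n2$ absent concepts.*
- *(b) For each $n\ge4$, there is an RCF with two contexts of $n$ objects and $n-1$ relations whose first context has at least $\binom{n-2}2$ absent concepts in every relaxed solution.*

*Proof of (a).* Take $\mathcal R_r=\bigcup_p\mathrm{AOC}(\mathcal M^p_{\mathrm{tgt}(r)})$. Adding columns preserves extents, so this is a relaxed solution. Columns remain columns, and singleton extents remain object extents. An absent concept is therefore a former object extent of some size $k\ge2$.

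The extent of an object can only shrink, so each object has at most one object extent of size $k$ during the run. Consider the first step at which some object extent $X$ has size $k$. From that step on, the extents of the $k$ objects of $X$ lie within $X$. These objects therefore contribute no set of size $k$ other than $X$. So at most $1+(n-k)$ object extents of size $k$ ever occur. Summing over $2\le k\le n$ gives $\binom n2$. ∎

Part (b) is proved in Appendix B. Together, the two parts show that RCA-AOC-conv is asymptotically optimal in the worst case, including the leading constant.

Dolques et al. also suggest keeping the non-introducer concepts in the structures. That variant has the same extended contexts, so Theorem 10 also determines its worst-case number of extra concepts, namely $n^2/2-O(n)$.

## 6. Related work

**RCA on substructures.** Dolques et al. (2013) introduced RCA-AOC, and Dolques et al. (2016) compared it with RCA on Iceberg lattices. The closest work is that of Dolques et al. (2026), who found the divergence of RCA-AOC and proposed the two remedies studied in Sects. 5.2 and 5.3. In their existential example, a transient concept circulates forever, and Theorem 7 extends this mechanism to other rules. In their strict universal example, top concepts cause their own disappearance, as in the case $Z=G$ of Lemma 2. Their conditions are sufficient ones and concern AOC-posets. We know of no earlier characterization of the convergent selection rules, and of no lower bound on dangling references.

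**Fixpoint semantics.** The implication from monotonicity to convergence is the standard argument for RCA (Rouane-Hacène et al., 2013). What is new in Theorem 4 is the converse. Euzenat (2025) describes the acceptable results of lattice-based RCA as well-formed, saturated and self-supported families, and shows that RCA computes the least one. Definition 5 follows this point of view. Dolques et al. (2026) propose extending it to AOC-posets. Corollary 5 shows that the existence of a solution does not carry over to them, or to any other pruning that keeps the object-concepts. Excluding a steady state by a negative feedback loop is a classical idea for Boolean networks (Thomas and D'Ari, 1990).

**Concept selection.** Buzmakov et al. (2015) use the fact that stability and related measures cannot increase when a description is refined, which lets them discard patterns early. Theorem 4 shows that RCA needs the opposite behaviour: a concept that has been selected must stay selected.

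## 7. Conclusion

We showed that a selection rule makes RCA converge exactly when it is monotone, and that every other rule fails to have a solution on an RCF with at most two contexts. No structure strictly between the AOC-poset and the concept lattice can therefore restore convergence. Convergent rules avoid exponential outputs only by ignoring medium-sized concepts. For AOC-posets, we determined how far identifiers can be weakened, and showed that RCA-AOC-conv refers to an asymptotically optimal number of absent concepts in the worst case.

These are worst-case results, and a non-monotone rule may well converge on a given dataset. Three questions remain open:

- Which rules that omit some attribute-concepts converge under existential scaling alone?
- Does Theorem 4 extend to measures that count repeated columns, which Definition 3 does not cover?
- Can the gap of $2n-3$ between the two bounds of Theorem 10 be closed?

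## References

Buzmakov, A., Kuznetsov, S.O., Napoli, A., 2015. Fast generation of best interval patterns for nonmonotonic constraints. arXiv:1506.01071.

Dolques, X., Braud, A., Gutierrez, A., Huchard, M., Le Ber, F., 2026. Convergence issues in Relational Concept Analysis based on AOC-posets. arXiv:2609.00054.

Dolques, X., Le Ber, F., Huchard, M., 2013. AOC-posets: a scalable alternative to concept lattices for Relational Concept Analysis. In: CLA 2013, 129–140.

Dolques, X., Le Ber, F., Huchard, M., Grac, C., 2016. Performance-friendly rule extraction in large water data-sets with AOC posets and relational concept analysis. Int. J. General Systems 45.

Euzenat, J., 2025. The fixed-point semantics of Relational Concept Analysis. J. Artif. Intell. Res. 83.

Ganter, B., Wille, R., 1999. Formal Concept Analysis: Mathematical Foundations. Springer.

Godin, R., Mili, H., 1993. Building and maintaining analysis-level class hierarchies using Galois lattices. In: OOPSLA '93, 394–410.

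Kuznetsov, S.O., 2007. On stability of a formal concept. Ann. Math. Artif. Intell. 49, 101–115.

Rouane-Hacène, M., Huchard, M., Napoli, A., Valtchev, P., 2013. Relational concept analysis: mining concept lattices from multi-relational data. Ann. Math. Artif. Intell. 67, 81–108.

Stumme, G., Taouil, R., Bastide, Y., Pasquier, N., Lakhal, L., 2002. Computing iceberg concept lattices with TITANIC. Data Knowl. Eng. 42, 189–222.

Thomas, R., D'Ari, R., 1990. Biological Feedback. CRC Press.

## Appendix A. Proof of Theorem 8

We only know that $\sigma$ selects $X$ in the presence of all columns of $\mathcal M$. We therefore build relations that recover, from one permuted copy of $X$, further permuted copies of the whole context.

**The permutations.** We distinguish two cases.

1. If $|X|\le n/2$, partition $G$ into blocks $B_1,\dots,B_d$ of size at least $q$, each containing exactly one element $b_l$ of $X$. This is possible since $qd\le n$.
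2. If $|X|>n/2$, fix $x_0\in X$. Partition $G\setminus\{x_0\}$ into blocks $B_1,\dots,B_d$ of size at least $q$, each containing exactly one element $b_l$ of $G\setminus X$. Here $2d\le n-1$, so $qd\le n-1$ and this is again possible.

Let $c_l$ permute $B_l$ in a single cycle and fix all other objects. Let $\Gamma$ be the group generated by $c_1,\dots,c_d$, so that $|\Gamma|=\prod_l|B_l|\ge q^d$.

For $\pi\in\Gamma$, the restriction of $\pi$ to $B_l$ is determined by $\pi(b_l)$. The set $\pi(X)\cap B_l$ equals $\{\pi(b_l)\}$ in case 1 and $B_l\setminus\{\pi(b_l)\}$ in case 2. Hence the sets $\pi(X)$ are pairwise distinct.

**The relations.** Fix $N\in\mathcal M$ and $c\in\{c_1,\dots,c_d\}$. For $o\in B_l$, whether $o\in c\pi(N)$ depends only on the restriction of $\pi$ to $B_l$. So there is a set $A(o)\subseteq B_l$ such that, for all $\pi\in\Gamma$,

$$
o\in c\pi(N)\iff\pi(b_l)\in A(o).
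$$

Define a relation $r_{N,c}$ on $G$ as follows.

1. In case 1, put $r_{N,c}(o)=A(o)$ and scale by $\exists$.
2. In case 2, put $r_{N,c}(o)=\{x_0\}\cup(B_l\setminus A(o))$ for $o\in B_l$, put $r_{N,c}(x_0)=\{x_0\}\cap N$, and scale by $\exists\forall$.

In both cases, an object $o\in B_l$ belongs to $r_{N,c}[\pi(X)]$ exactly when $\pi(b_l)\in A(o)$. In case 2, the object $x_0$ is fixed by $\Gamma$ and belongs to this column exactly when $x_0\in N$. Therefore

$$
r_{N,c}[\pi(X)]=c\pi(N)\qquad\text{for all }\pi\in\Gamma. \tag{1}
$$

**The solutions.** Let $\mathcal C$ be a $\sigma$-solution of the RCF with these $d\,|\mathcal M|$ relations, and let $\mathcal M^*\supseteq\mathcal M$ be its relational extension. By Theorem 4, $\sigma$ is monotone, so $X\in\sigma(\mathcal M^*)=\mathcal C$.

Suppose that $\pi(X)\in\mathcal C$, and let $c$ be a generator. By (1), $c\pi(\mathcal M)\subseteq\mathcal M^*$. By (S1) and monotonicity,

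$$
c\pi(X)\in\sigma(c\pi(\mathcal M))\subseteq\sigma(\mathcal M^*)=\mathcal C .
$$

Every element of $\Gamma$ is a product of generators. So $\mathcal C$ contains all the sets $\pi(X)$, and $|\mathcal C|\ge q^d$. ∎

## Appendix B. Proof of Theorem 10(b)

The construction forces each object extent to shrink to a singleton, one object at a time. Each removal can only be justified by a reference to the preceding extent.

**The RCF.** Let $G=\{0,1,\dots,n-1\}$. Write $[a,b]$ for an interval of integers, with $[1,0]=\emptyset$. For $2\le k\le n-1$, put

$$
X_{k,j}=[1,j]\cup\{k\}\quad(0\le j\le k-1),\qquad N_{k,j}=[0,j]\cup\{k\}\quad(0\le j\le k-2).
$$

Both contexts have the object set $G$. The context $\mathcal K_1$ has the columns $[1,k]$ for $1\le k\le n-1$, and $\mathcal K_2$ has no column.

One relation $u$, scaled by $\exists$, goes from $\mathcal K_2$ to $\mathcal K_1$, with $u(o)=\{0,o\}$. Thus

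$$
u[Y]=Y\ \text{ if } 0\notin Y,\qquad u[Y]=G\ \text{ if } 0\in Y. \tag{2}
$$

For each $2\le k\le n-1$, a relation $v_k$, scaled by $\exists\forall$, goes from $\mathcal K_1$ to $\mathcal K_2$. We put $v_k(j)=X_{k,j+1}$ for $0\le j\le k-2$ and $v_k(k)=X_{k,1}$. All other image sets are empty. If $X_{k,1}\not\subseteq Z$, then $v_k[Z]=\emptyset$. Otherwise

$$
v_k[Z]=N_{k,h-1},\qquad\text{where } h=\max\{j\le k-1: X_{k,j}\subseteq Z\}. \tag{3}
$$

Fix a relaxed solution. Every non-empty column of $\mathcal M_1^*$ is an interval $[1,k]$ or a set $N_{k,j}$. Say that $N_{k,j}$ is *present* if it is a column of $\mathcal M_1^*$.

**Claim 1.** *Let $0\le j\le k-2$. Let $Y$ be an extent of $\mathcal M_1^*$ that contains $X_{k,j}$ and omits both $0$ and $j+1$. Then $Y=X_{k,j}$, and $N_{k,j}$ is present.*

By (F), some column contains $Y$ and omits $j+1$. Since it contains $k>j+1$, it is not an initial column, so it is some $N_{l,i}$. It omits $j+1$, so $i\le j$. It contains $k>i$, so $l=k$. It contains $[1,j]$, so $i=j$. Finally,

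$$
X_{k,j}\subseteq Y\subseteq N_{k,j}\setminus\{0\}=X_{k,j}.
$$

**Claim 2.** *In $\mathcal M_1^*$, every object $k\ge1$ has the object extent $\{k\}$. For every $k\ge2$, the set $N_{k,0}$ is present.*

The object extent of $k$ lies in $[1,k]$, which settles $k=1$. Let $k\ge2$. The object extent is either $[1,k]=X_{k,k-1}$, or Claim 1 applies with $j+1$ the least positive integer it omits. So it equals $X_{k,h}$ for some $0\le h\le k-1$.

Suppose that $h\ge1$. As an object extent, $X_{k,h}$ belongs to $\mathcal R_u$. By (2) it is a column of $\mathcal M_2^*$, so it belongs to $\mathcal R_{v_k}$. By (3), $N_{k,h-1}$ is present. This column contains $k$ and omits $h$, although $h$ lies in the object extent of $k$, a contradiction. Hence $h=0$, and Claim 1 shows that $N_{k,0}$ is present.

**Claim 3.** *If $1\le j\le k-2$ and $N_{k,j-1}$ is present, then $X_{k,j}\in\mathcal R_u$ and $N_{k,j}$ is present.*

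The column $N_{k,j-1}$ contains $0$ and has largest element $k$. It therefore equals $v_k[Z]$ for some $Z\in\mathcal R_{v_k}$. By (3), and since $j+1\le k-1$, the set $Z$ contains $X_{k,j}$ and omits $j+1$.

By Definition 8, $Z$ is an extent of $\mathcal M_2^*$. By (F), some column $Y$ of $\mathcal M_2^*$ contains $Z$ and omits $j+1$. Since $Y\ne G$ and $\mathcal K_2$ has no initial column, (2) gives $Y\in\mathcal R_u$ and $0\notin Y$. In particular, $Y$ is an extent of $\mathcal M_1^*$. Claim 1 now gives $Y=X_{k,j}$ and the presence of $N_{k,j}$.

**Counting.** By Claims 2 and 3 and induction on $j$, the family $\mathcal R_u$ contains $X_{k,j}$ whenever $3\le k\le n-1$ and $1\le j\le k-2$.

Such a set is not a column of $\mathcal M_1^*$, since it is non-empty, omits $0$, and is not an interval. It is not an object extent either, since it has at least two objects and each of them has a singleton extent by Claim 2. These distinct sets are therefore absent concepts of $\mathcal K_1$, and their number is

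$$
\sum_{k=3}^{n-1}(k-2)=\binom{n-2}{2}. \qquad ∎
$$
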